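# Deciding Whether the Order of Commitments Matters in Bayesian Persuasion Is NP-hard, Even with a One-bit Sender

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two partially informed senders signal one after the other, payoffs can depend on which of them commits first. Su and Subramanian gave sufficient conditions and necessary conditions for this, and left open how to compute the optimal commitments. We show that, unless P = NP, no condition checkable in polynomial time is both necessary and sufficient. For every $\varepsilon>0$, it is NP-hard to distinguish games in which both orders give the same payoffs from games in which the sender signalling first earns at least $1-\varepsilon$ if she commits first and at most $\varepsilon$ otherwise. This holds when she knows a single bit, the senders' utilities lie in $[0,1]$ and depend only on the action, and the receiver guesses the state. Unconditionally, with $2n+7$ states, whether the order matters can alternate $2^n-1$ times along a line of priors. When $k$ one-bit senders and then one well-informed sender commit in signalling order, approximating the first sender's payoff is $\Sigma_k^p$-hard, and it is PSPACE-hard for unbounded $k$. Equilibria are limits of $\delta$-equilibria, and the constructions use exponentially small utilities for the last sender.

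## 1 Introduction

In Bayesian persuasion [8], a sender influences a receiver by committing to an experiment. With several senders, the order in which they commit need not be the order in which their experiments are run. Su and Subramanian [14] showed that this distinction affects payoffs when each sender knows part of the state. Their sufficient conditions ask for a collaboration between the senders and a credible threat. Their necessary conditions look at triples of states and at the tie-breaking rule. The two sets of conditions do not meet.

Two questions follow. Can the conditions be sharpened into an exact and usable test? And is there an efficient algorithm for the optimal commitments, at least when the senders commit in signalling order [14, Section 5.3]? We answer both negatively, unless P = NP, even if the sender signalling first knows only one bit. Her problem is then to concavify a function of one variable, and the following example shows why that function can be complicated.

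### 1.1 Motivating Example

**Example.** An investigator must name the most likely cause of a failure. The causes $X,Y,Y',Z$ have probabilities proportional to $t,2,2,4$, where $0\le t\le4$. A laboratory can test only whether the cause is $X$, so its report changes only $t$. A contractor knows the cause and reports afterwards. Her first priority is to have $X$ named, and her second is to have $Y$ or $Y'$ named. The laboratory wants $Z$ named.

Suppose ties favour the contractor. Her report "$X$" absorbs weight up to $t$ from every other cause. This leaves $(2-t)^+$ of each of $Y$ and $Y'$, and each of these can absorb that much more from $Z$. So $Z$ loses weight
$$t+2(2-t)^+=2+|t-2|.$$
The investigator never names $Z$ at $t=0$ or at $t=4$, but sometimes does at $t=2$.

Two equally ranked actions have folded the interval of beliefs in half. Further pairs fold it again, and larger groups magnify small differences. We show that these operations are enough to evaluate any Boolean formula on the digits of $t$.

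***Contributions:*** Throughout, the receiver guesses the state and the senders' utilities depend only on the action.

1. In the model of [14], with $2n+7$ states, whether the order matters can alternate $2^n-1$ times along a line of priors. Any exact description by polynomial inequalities then has exponential total degree (Theorem 1).
2. In the same model, it is NP-hard to tell whether the order has no effect or moves a one-bit sender's payoff across almost its whole range (Theorem 2).
3. With $k$ one-bit senders ahead of a last sender, all committing in signalling order, approximating the first sender's payoff is $\Sigma_k^p$-hard, and PSPACE-hard for unbounded $k$ (Theorem 3). This holds with strict rankings of the actions, under which fully informed senders need only a linear program (Proposition 2).

### 1.2 Literature Review

Gentzkow and Kamenica [3] study senders who move simultaneously, and Li and Norman [10] solve sequential persuasion by fully informed senders through stable beliefs. Jia, Wang and Xu [7] study sources that each see one coordinate of the state but serve one designer. Our model is that of [14], although we use none of its theorems.

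An explicitly given single-sender problem is a linear program (see [2]). The closest hardness result for several senders that we know of is due to Hossain et al. [5]. For simultaneous senders with general utilities, they prove that a best response is NP-hard to approximate within additive error $|\Theta|^{-6}$, where $\Theta$ is the state space, and that finding an equilibrium is PPAD-hard. In our games the last sender's optimum has a closed form, the utilities are far more restricted, and the additive gap tends to 1.

The closest technique comes from bilevel linear programming. Jeroslow [6] proved multilevel programs hard for the levels of the polynomial hierarchy. Sugishita and Carvalho [15], and independently Ketkov and Prokopyev [9], proved NP-hardness with one upper-level variable. In [15], a lexicographic follower extracts a truth assignment from the digits of that variable, and we share this idea. Those reductions design the follower's constraints. Here the constraints are fixed by the receiver's guessing, so the computation has to be carried by the prior and a ranking of the actions. We must also solve the game in the reverse commitment order.

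Greedy signalling schemes appear in [17]. Exponentially many breakpoints are familiar from parametric programming [11] and from iterated tent maps [16]. Averaging over shifted copies to neutralize unreliable comparisons comes from [1].

## 2 Problem Formulation

There are two senders $S_1,S_2$, a receiver, and a finite state space $\Theta$ with prior $p>0$. Actions are identified with states. The receiver earns 1 if her action equals the state and 0 otherwise. Sender $S_i$ earns $u_i(a)\in[0,1]$ from action $a$. She observes the cell of a partition $\mathcal I_i$ that contains the state. Our two-sender games satisfy the informational assumptions of [14], which amount to the following.

**Assumption 1.** Neither partition refines the other, and together they determine the state.

Games are given explicitly, with rational numbers written in binary.

### 2.1 Procedure of the game

A commitment of $S_1$ is a map $\Gamma_1:\mathcal I_1\to\Delta(\Omega_1)$, where $|\Omega_1|=|\mathcal I_1|$. A commitment of $S_2$ is a map $\Gamma_2:\mathcal I_2\times\Omega_1\to\Delta(\Omega_2)$, where $\Omega_2$ is finite and $|\Omega_2|\ge|\mathcal I_2|$.

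1. The senders commit publicly, in a given order.
2. The state is drawn, $S_1$ signals, and then $S_2$ signals.
3. The receiver sees both signals and acts.

### 2.2 Receiver's best response

The receiver picks a most likely state. Our results hold for every tie-breaking rule.

We describe beliefs by unnormalized weights $w\in\mathbb R_{\ge0}^\Theta$, with total weight $|w|$. The *outcome* of any further signalling is the joint weight $z(a,\theta)$ of action and state. It lies in
$$P(w)=\Big\{z\ge0:\ \sum_a z(a,\theta)=w(\theta),\quad z(a,\theta)\le z(a,a)\ \text{ for all }a,\theta\Big\}.$$
We say that $\theta$ *sends* mass $z(a,\theta)$ to $a$, and write $\langle u,z\rangle=\sum_{a,\theta}u(a)z(a,\theta)$.

### 2.3 Assumption on commitments

When $S_2$ commits first, she lists one experiment for each signal of $S_1$. Under the permutation-free rule of [14], the signals are matched to these experiments in the way best for $S_2$. The rule has no effect if she lists the same experiment for every signal. This is the only property we use, so our results hold with or without the rule.

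### 2.4 Objectives of senders

Unfavourable tie-breaking can prevent a best response from existing. The examples of [14] handle this with infinitesimal perturbations, which we formalize as follows.

**Definition 1.** In a *$\delta$-equilibrium*, each sender, after any earlier commitments, comes within $\delta$ of her supremum payoff given the later senders' strategies. An *equilibrium payoff profile* is a limit point, as $\delta\to0$, of the payoffs of the senders and the receiver in $\delta$-equilibria. The commitment order *matters* if the two orders have no such profile in common. It *does not matter* if each order has exactly one profile and the two coincide.

Equilibrium payoff profiles always exist, and they include the payoffs of every exact subgame-perfect equilibrium. All payoff bounds below apply to every equilibrium payoff profile.

## 3 When the Commitment Order Matters – Layered Games

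We first introduce a class of games in which both orders can be analysed. The definition allows $k$ one-bit senders ahead of a last sender. Until Section 4.2 we take $k=1$, so that the last sender is $S_2$.

**Definition 2.** In a *layered game*, $\Theta$ is partitioned into *groups* $\Theta_0,\dots,\Theta_k$ and also into *layers* $L_1,\dots,L_{m+1}$. States in $L_{m+1}$ are *sinks*. Each state has a *base weight* $\beta(\theta)>0$, and the following hold.

1. For $t\in[0,\infty)^k$, let $w_t$ equal $\beta$ on $\Theta_0$ and $t_i\beta$ on $\Theta_i$. The prior is proportional to $w_{(t^*,\dots,t^*)}$ for some $t^*>0$.
2. $L_1=\{f_0,f_1\}$, and there are sinks $e_0,e_1$. Here $f_i,e_i\in\Theta_i$, $\beta(f_i)=1$ and $\beta(e_i)=1/2$.
3. Each group $\Theta_i$ contains a sink $s_i$ whose base weight is maximal in that group.
4. For $1\le i\le k$, sender $S_i$ observes only whether $\theta\in\Theta_i$. The last sender observes the state, except that she cannot tell $e_0$ from $e_1$.
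5. The last sender's utility $v$ is $\lambda^{-\ell}$ on $L_\ell$ for $\ell\le m$, and 0 on sinks, where $\lambda=|\Theta|+1$.

The pair $e_0,e_1$ ensures Assumption 1. Sender $S_i$ can *choose* any $t_i\le t^*$ by sending a signal with probability $t_i/t^*$ on $\Theta_i$ and with probability 1 elsewhere.

### 3.1 Water filling

For weights $w$, define the *levels*
$$C_0=0,\qquad C_\ell=C_{\ell-1}+\sum_{a\in L_\ell}\big(w(a)-C_{\ell-1}\big)^+\quad(1\le\ell\le m).$$
Let $V(w)=\max_{z\in P(w)}\langle v,z\rangle$, and call the maximizers *optimal*.

**Lemma 1.** *In every optimal $z\in P(w)$, each state $\theta$ sends total mass $\min\{w(\theta),C_\ell\}$ to $L_1\cup\dots\cup L_\ell$, for each $\ell\le m$. Consequently $z(a,a)\le(w(a)-C_{\ell-1})^+$ for $a\in L_\ell$ and $\ell\le m+1$.*

The proof is in Appendix A.1. If each state is drawn as a bar of height $w(\theta)$, then layer $\ell$ receives everything between heights $C_{\ell-1}$ and $C_\ell$. We call $[C_{\ell-1},C_\ell]$ its *slab*, and call the slab *empty* if it has length zero.

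Write $[J\mid H]$ for a layer of $J$ states of $\Theta_0$, each of weight $H$. It acts on the level by $C\mapsto C+J(H-C)^+$. Thus $[1\mid H]$ computes $\max\{C,H\}$, and $[2\mid H]$ computes the fold $H+|C-H|$. A larger $J$ reflects a level below $H$ and multiplies its distance from $H$ by $J-1$.

### 3.2 Payoffs under the two orders

Let $u_1=(1-\kappa)g+\kappa v$, where $0<\kappa<1$ and $g:\Theta\to[0,1]$ is constant on layers and zero on sinks. By Lemma 1, $G(w)=\langle g,z\rangle$ is the same for all optimal $z\in P(w)$. A signal $\omega$ of $S_1$ induces the weights $w^\omega(\theta)=p(\theta)\Gamma_1(\omega\mid\theta)$. Put
$$\widehat G=\sup_{\Gamma_1}\sum_\omega G(w^\omega).$$

**Proposition 1.** *Consider such a two-sender layered game, and suppose that $C_m=\max_\theta p(\theta)$ at the weights $p$.*

1. *If $S_2$ commits first, the unique equilibrium payoff profile is*
$$\pi^*=\Big((1-\kappa)G(p)+\kappa V(p),\ V(p),\ \max_\theta p(\theta)\Big).$$
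2. *If $S_1$ commits first, she earns at least $(1-\kappa)\widehat G$. If $\widehat G=G(p)$, the order does not matter.*

The proof is in Appendix A.3. Its first part uses a credible threat of the kind identified in [14]. When $S_2$ commits first, she designs her experiment so that any interference by $S_1$ can only send the receiver to a sink.

### 3.3 An example with exponentially many alternations

**Theorem 1.** *For every $n\ge1$ there are partitions and utilities on $2n+7$ states, with $|\mathcal I_1|=2$, and priors $p_1,\dots,p_{2^n}$ lying in this order on a segment, such that the commitment order matters at $p_t$ for even $t$ and does not matter for odd $t$.*

*Hence, if a Boolean combination of polynomial inequalities in the prior determines whether the order matters for these partitions and utilities, the degrees of the polynomials sum to at least $2^{n-1}$.*

*Proof.* Put $H_j=2^n+1-2^{n-j}$. After $L_1$, use the layers
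$$[2\mid H_1],\ \dots,\ [2\mid H_n],\ [1\mid 2^n+1].$$
Let $g=1$ on the last of these and $g=0$ elsewhere. The sinks are $e_0,e_1,s_0,s_1$, with $\beta(s_0)=2^n+1$ and $\beta(s_1)=1$. Let $p_t=w_t/|w_t|$ and $\kappa=1/(2|w_{2^n}|)$.

For any $t\ge0$, the levels at $w_t$ are $C_{1+j}=H_j+y_j$ for $0\le j\le n$, where
$$y_0=t,\qquad y_j=|y_{j-1}-2^{n-j}|.$$
Only $s_0$ and the state with $g=1$ can be heavier than $C_{n+1}$. So $G(w_t)=2(1-y_n)^+\le2$. Also $G(w)=0$ if $w$ vanishes on $\Theta_0$. Summing over signals gives $\widehat G\le2/|w_t|$ at the prior $p_t$.

Now let $t\in\{1,\dots,2^n\}$. Then $y_j\le2^{n-j}$, so the final level is $2^n+1$, the largest weight, and Proposition 1 applies. By parity, $y_n=0$ for odd $t$ and $y_n=1$ for even $t$.

For odd $t$ we have $\widehat G=G(p_t)$, so the order does not matter. For even $t$, $S_1$ earns at most $\kappa$ when she commits second. When she commits first she can choose $t-1$, so she earns at least $2(1-\kappa)/|w_t|>\kappa$.

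Finally, restrict the polynomials to the line of priors and discard those that vanish identically. Each of the $2^{n-1}$ disjoint segments $[p_{2j-1},p_{2j}]$ must contain a root of one of the others. ∎

## 4 General Lower Bounds

### 4.1 General result: Two senders

Theorem 1 rules out short lists of low-degree inequalities. The next theorem covers every efficient test.

**Theorem 2.** *Fix $0<\varepsilon<1/2$. For the games of Section 2 with $|\mathcal I_1|=2$, it is NP-hard to distinguish the following cases.*

- ***Yes:*** *$S_1$ earns at least $1-\varepsilon$ when she commits first, and at most $\varepsilon$ when she commits second.*
- ***No:*** *the commitment order does not matter, and $S_1$ earns at most $\varepsilon$.*

Suppose P ≠ NP. Then every sufficient condition checkable in polynomial time misses games in which the order changes a payoff by at least $1-2\varepsilon$. Every such necessary condition is met by games in which the order changes no payoff. Moreover, when the senders commit in signalling order, $S_1$'s payoff cannot be approximated in polynomial time within any additive constant below $1/2$. That constant is optimal, since the answer $1/2$ achieves it.

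The proof, in Appendices A.4 and A.5, uses the level as a program counter. Each instruction of a program sits at its own height. When the level reaches that height, a few layers load $t$, fold it to isolate one digit, and magnify the digit into a jump. Layers below the current level have no effect, so a jump skips instructions.

Levels are continuous in $t$, so some beliefs make a digit unreadable, and $S_1$ could exploit them. We therefore stack many copies of the program with slightly shifted inputs, so that only a few copies can fail. A separate guard layer handles large values of $t$.

### 4.2 General result: Many senders

Now let $S_1,\dots,S_{k+1}$ commit in this order and signal in this order. Each may condition her experiment on all earlier signals. Each of $S_1,\dots,S_k$ knows one bit and has two signals. The last sender has at least as many signals as information cells.

**Theorem 3.** *Fix $0<\varepsilon<1/2$. Distinguishing games in which $S_1$ earns at least $1-\varepsilon$ from games in which she earns at most $\varepsilon$ is $\Sigma_k^p$-hard for each fixed $k\ge1$. It is PSPACE-hard when $k$ is part of the input. Both statements hold even if no sender is indifferent between two actions.*

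The proof is in Appendix A.6. Each one-bit sender plays a whole block of quantified variables through the single likelihood ratio she controls.

## 5 Discussion

### 5.1 Comparison to fully informed senders

Su and Subramanian remark that the backward iteration of Li and Norman [10] does not carry over to partially informed senders. The next proposition specializes the stable-belief argument of [10] to our receiver. Together with Theorem 3, it shows that partial information is what causes the hardness.

**Proposition 2.** *Suppose that all senders observe the state, have $|\Theta|$ signals, commit in signalling order, and are never indifferent between two actions. For any number of senders, $S_1$'s equilibrium payoff is the value of the linear program*
$$\max\big\{\langle u_1,z\rangle:\ z\in P(p),\ \ z(a,\theta)=0\text{ whenever }u_j(\theta)>u_j(a)\text{ for some }j\ge2\big\}.$$

The proof is in Appendix A.7.

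### 5.2 Scope of the lower bounds

The last sender's utilities have polynomial bit length but can be exponentially small, and Definition 1 sends $\delta$ to zero with the game fixed. We claim no hardness for a last sender who ignores inverse-polynomial gains. Her information space also grows with the instance, so our results do not cover a last sender with few information cells. Finally, the large gap in Theorem 2 concerns $S_1$. We leave open the complexity of choosing the order that is better for the receiver.

## Appendix: Proofs and Calculations

### A.1 Proof of Lemma 1

Moving mass from an off-diagonal entry $z(b,\theta)$ to $z(\theta,\theta)$ always preserves feasibility. Every optimal $z$ has the following two properties, for $a\in L_\ell$ with $\ell\le m$.

(i) *State $a$ sends no mass to a later layer.* Otherwise, moving that mass to $z(a,a)$ would raise the objective.

(ii) *If $\theta$ sends mass to an action $b$ in a layer later than $\ell$, then $z(a,\theta)=z(a,a)$.* Otherwise, move a small mass $\gamma$ from $z(b,\theta)$ to $z(a,\theta)$. If $b=\theta$, restore feasibility by moving at most $\gamma$ from $z(b,\theta')$ to $z(\theta',\theta')$ for each $\theta'\ne b$. The objective rises by at least $\gamma(v(a)-|\Theta|v(b))>0$.

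Let $D_\ell$ be the sum of $z(a,a)$ over the first $\ell$ layers. The mass that $\theta$ sends to those layers is at most $\min\{w(\theta),D_\ell\}$, and by (ii) equality holds. It therefore suffices to show that either $D_\ell=C_\ell$ or both are at least $\bar w=\max_\theta w(\theta)$.

We use induction on $\ell$. The second alternative persists because both sequences are nondecreasing, so suppose $D_{\ell-1}=C_{\ell-1}$. By (i), each $a\in L_\ell$ sends exactly $(w(a)-C_{\ell-1})^+$ to $L_\ell$. Hence $D_\ell\le C_\ell$.

Suppose $D_\ell<\min\{C_\ell,\bar w\}$. Then some $a\in L_\ell$ sends mass to another action in $L_\ell$, and a heaviest state $\theta$ sends mass to a later layer. By (i), $\theta\neq a$. Moving the former mass to $z(a,a)$ gives an optimal solution with $z(a,\theta)<z(a,a)$, contrary to (ii). ∎

### A.2 The last sender's experiments

The weights induced by the signals of $S_1,\dots,S_k$ are proportional to $\beta$ within each group.

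**Lemma 2.** *For such weights $w$ and $0<\gamma<1/2$, the last sender has an experiment with signals in $\Theta\setminus\{e_0,e_1\}$ and the following properties.*

1. *At $w$, the receiver answers each signal $a$ with action $a$, and the sender earns at least $V(w)-2\gamma|w|$.*
2. *If the groups are reweighted by any nonnegative factors, the receiver answers signal $a$ with action $a$ or with a sink.*

*Proof.* For $a\in L_\ell$ with $\ell\le m+1$, put $z^*(a,a)=(w(a)-C_{\ell-1})^+$. For $\theta$ in a later layer than $a$, put
$$z^*(a,\theta)=z^*(a,a)\,\frac{\min\{w(\theta),C_\ell\}-\min\{w(\theta),C_{\ell-1}\}}{C_\ell-C_{\ell-1}},$$
reading $0/0$ as 0. All other entries are zero. Then $z^*\in P(w)$, and it has the layer masses of Lemma 1, so it is optimal.

If $C_1=0$, both $e_0$ and $e_1$ have weight zero. Otherwise both have weight below $C_1$, and each sends the fraction $w(f_i)/C_1$ of its mass to $f_i$. So $z^*$ does not require distinguishing them.

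Obtain $z$ from $z^*$ by moving a fraction of each off-diagonal entry $z^*(a,\theta)$ to the entry $(\theta,\theta)$. The fraction is $2\gamma$ if $\theta$ is not a sink, 0 if $\theta\in\{e_0,e_1\}$, and $\gamma$ for the other sinks. Let the joint weight of signal and state be $z$. After each signal $a$ of positive weight, $a$ is the unique most likely state. At most $2\gamma|w|$ mass has moved, which proves part 1.

Now let $\theta\in\Theta_i$ be a non-sink with $\theta\ne a$ and $z(a,\theta)>0$. Since $w(s_i)\ge w(\theta)$,
$$z(a,s_i)\ge(1-\gamma)z^*(a,\theta)>z(a,\theta).$$
Reweighting multiplies both sides by the same factor, so $\theta$ is never most likely after signal $a$. This proves part 2. ∎

We also use Hoffman's bound [4; 12, Chapter 10]. For each rational matrix $A$ there is a constant $c\le2^{\mathrm{poly}(\mathrm{size}(A))}$ such that, whenever $\{x:Ax\le b\}$ is nonempty, every point $x$ is within $\ell_1$-distance $c\|(Ax-b)^+\|_\infty$ of it.

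**Lemma 3.** *Each layered game has a constant $c\le2^{\mathrm{poly}(|\Theta|)}$ with the following property. Suppose the last sender commits last, and the histories $\omega$ of earlier signals induce weights $w^\omega$. The outcomes $z^\omega\in P(w^\omega)$ of any $\delta$-best response are within total $\ell_1$-distance $c\delta$ of optimal ones.*

*Proof.* By Lemma 2 her supremum payoff is $\sum_\omega V(w^\omega)$. So the nonnegative shortfalls $V(w^\omega)-\langle v,z^\omega\rangle$ sum to at most $\delta$. Apply Hoffman's bound to each system $z\in P(w^\omega)$, $\langle v,z\rangle\ge V(w^\omega)$. Its matrix does not depend on $w^\omega$. ∎

### A.3 Proof of Proposition 1

Under either order, the overall outcome lies in $P(p)$. Every optimal $z\in P(p)$ gives the profile $\pi^*$. For the senders this follows from the definitions. The receiver earns $\sum_a z(a,a)$. This is at least $\max_\theta p(\theta)$ by feasibility, and at most $C_m=\max_\theta p(\theta)$ by Lemma 1. By compactness of $P(p)$, an order therefore has the unique profile $\pi^*$ whenever $S_2$'s payoff in $\delta$-equilibria tends to $V(p)$.

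*Part 1.* Let $S_2$ list the experiment of Lemma 2 for $w=p$ under both signals of $S_1$. The distribution of her signal does not depend on $\Gamma_1$. Let $\rho$ be the probability that the receiver answers a non-sink signal with a sink.

Silence by $S_1$ gives $\rho=0$. Relative to silence, any commitment costs $S_1$ at least $\rho\kappa\lambda^{-m}$ and costs $S_2$ at most $\rho$. Thus a $\delta$-best response has $\rho\le\delta\lambda^m/\kappa$. Letting $\gamma\to0$, we see that $S_2$ earns at least $V(p)-\delta\lambda^m/\kappa-\delta$ in every $\delta$-equilibrium.

*Part 2.* By Lemma 3, any commitment of $S_1$ gives $g$ an expectation within $c\delta$ of $\sum_\omega G(w^\omega)$. This proves the lower bound.

If $\widehat G=G(p)$, the expectation of $g$ in a $\delta$-equilibrium is at most $G(p)+c\delta$. Silence guarantees $S_1$ the payoff $(1-\kappa)G(p)+\kappa V(p)-O(\delta)$. So the expectation of $v$ is at least $V(p)-O(\delta)$. ∎

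### A.4 A layered game that evaluates a formula

Fix a Boolean formula $\psi$ in variables $x_{i,j}$, for $1\le i\le k$ and $1\le j\le n$. Fix an integer $E\ge2$. In Appendices A.4–A.6, $\varepsilon$ denotes $1/E$, and the theorems follow by taking $E$ large enough.

**The program.** We evaluate $\psi$ by instructions $1,\dots,R$. Instruction $r$ tests a literal. If the literal is false, control passes to $r+1$. If it is true, control passes to a specified target in $\{r+1,\dots,R+1,\text{reject}\}$. Reaching $R+1$ means acceptance. Pushing negations to the leaves and evaluating from left to right with short-circuiting gives such a program, with two instructions per leaf.

**Parameters.** Put
$$M=(k+1)E^2,\qquad K=6E(R+2),\qquad B_b=3+(b-1)K,\qquad A_b=B_b+6R,$$
$$W=B_{M+1}+4EK,\qquad \eta=1/W,\qquad t^*=1+3\eta/4.$$
Since $6R\le\varepsilon K$ and $MK\le W\le(1+3\varepsilon)MK$,
$$\sum_{b=1}^M(B_{b+1}-A_b)\ge(1-4\varepsilon)W,\qquad (k+1)K\le\varepsilon W.\tag{1}$$

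**Digits.** Let $T(y)=|2y-1|$ and $h=2^{-n-1}$. A *cell* is an open interval between consecutive multiples of $h$ in $[0,1]$. The *string* of a point $y$ in a cell has $n$ digits, and its $j$th digit is 1 exactly when $T^j(y)>1/2$. Call $y$ *clear* if its distance from $h\mathbb Z$ is at least $h/(2M)$.

- (D1) Strings are constant on cells, and clear points satisfy $|T^j(y)-1/2|\ge2^jh/(2M)$. Indeed, on each dyadic interval of length $2^{-j}$, the map $T^j$ has slope $\pm2^j$ and equals $1/2$ at the midpoint, which lies in $h\mathbb Z$.
- (D2) Every string occurs in a cell inside $[0,1/2]$, because $T$ maps each half of $[0,1]$ affinely onto $[0,1]$.
- (D3) Strings of adjacent cells differ in at most one digit. Indeed, digit $j$ can change at $y$ only if $T^j(y)=1/2$, and the orbit then continues $0,1,1,\dots$

For $t_i\le t^*$ and $1\le b\le M$, define
$$\xi_b=(b-\tfrac12)h/M,\qquad y_{i,b}=(t_i-1)^+/\eta+\xi_b\in[0,1].$$
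For fixed $i$, these $M$ numbers are equally spaced modulo $h$, so at most one of them is unclear.

The *code* of a string is $1+\eta\tau$, where $\tau<1/2$ is the left endpoint of a cell from (D2). If $t_i$ is this code, every $y_{i,b}$ is clear and has that string.

**The states.** After $L_1$, the layers are as follows.

- $L_2=[1\mid3]$.
- The *guard* $L_3$ contains, for each $i\ge1$, exactly $2W(W-3)$ states of $\Theta_i$ with base weight $(3+\eta/2)/t^*$.
- Then come *blocks* $1,\dots,M$. Block $b$ consists of one gadget for each instruction, in order, followed by the *prize layer* $[1\mid B_{b+1}]$.
- The sinks are $e_0,e_1$, one state $s_i\in\Theta_i$ of base weight $W/t^*$ for each $i\ge1$, and $N$ *bulk* states in $\Theta_0$ of weight $W$. Here $N$ is $E$ times the number of non-bulk states, and $s_0$ is one of the bulk states.

**The gadget.** Consider instruction $r$ of block $b$, testing a literal on $x_{i,j}$. Its height is $\alpha=B_b+6(r-1)$. Its target height $\alpha'$ is $B_b+6(r'-1)$ if the target is $r'$, and $B_{b+1}$ if the target is reject. Put
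$$\sigma=\alpha\eta,\qquad Y=\alpha+\sigma(1-\xi_b),\qquad \mu=Y-\sigma2^{-j-1},\qquad \nu=2\alpha+2-\mu.$$
Then $\eta\le\sigma\le1$, $\alpha\le\mu\le Y\le\alpha+1$ and $\nu\le\alpha+2$. Let $\zeta=2^{-d}$ be the largest power of $1/2$ that is at most $\eta h/(2M)$.

We list the gadget's layers, tracing the level under the assumptions that it enters at $\alpha$, that $t_i\le t^*$, and that $y=y_{i,b}$ is clear.

1. *Load.* Use one state of $\Theta_i$ with base weight $\alpha$. The level becomes $\alpha\max\{1,t_i\}=Y-\sigma(1-y)$.
2. *Fold.* Use $[2\mid Y-\sigma2^{-q}]$ for $q=1,\dots,j$. The level becomes $Y-\sigma2^{-j}(1-T^j(y))$. By (D1), this is below $\mu$ if the digit is 0, and in $[\mu+\zeta,\alpha+1]$ if it is 1.
3. *Round.* Use $[1\mid\mu]$, $[2\mid\alpha+1]$ and $[1\mid\nu-\zeta]$. The level becomes $\nu$ for digit 0 and $\nu-\zeta$ for digit 1. From now on there are two possible levels, both independent of $t$. At each stage let $H$ denote the larger.
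4. *Magnify.* Use $[3\mid H]$, $d$ times. Each use doubles the gap and raises $H$ by the new gap. The gap becomes 1, with $H<\alpha+4$.
5. *Align.* If the larger level corresponds to a false literal, use $[2\mid H]$ to reverse the order. Now a true literal has level $H<\alpha+5$, and a false one has level $H-1$. Use $[2\mid(H+\alpha+5)/2]$, which sends these to $\alpha+5$ and $\alpha+6$, respectively.
6. *Jump.* Use $[1\mid\alpha+5]$ and $[\alpha'-\alpha-5\mid\alpha+6]$. The level becomes $\alpha'$ if the literal is true, and $\alpha+6$ if it is false.

This defines a layered game, constructible in time polynomial in $k$, $n$, $E$ and the length of $\psi$. At the prior no state is more likely than a bulk state, so the bulk has probability at least $1-\varepsilon$.

Call block $b$ *flooded* if $C_3\ge B_{b+1}$. Its prize slab is then empty. Call it *sound* if all $y_{i,b}$ are clear and its prize slab is $[A_b,B_{b+1}]$ when their strings satisfy $\psi$, and empty otherwise.

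**Lemma 4.** *The levels at $w_t$ have the following properties.*

1. *Always $C_2\ge3$, with equality if $t_1\le t^*$. If $t_i$ is a code, the guard states in $\Theta_i$ have weight at most 3.*
2. *If some $t_i\ge t^*$, then $C_3\ge W$ and every block is flooded. If $k=1$ and $t_1=t^*$, then $C_3=C_m=W$.*
3. *If all $t_i\le t^*$, then $C_m=\max\{C_3,B_{M+1}\}$ and each prize slab has length at most $K$. All but at most $k+1$ blocks are flooded or sound. If every $t_i$ is a code, every block is sound.*

*Proof.* Part 1 follows from $C_2=\max\{3,1+t_1\}$ and $(3+\eta/2)(1+\eta/2)\le3t^*$.

For part 2, let $\rho=\max_i t_i/t^*\ge1$, so that $C_2\le3\rho$. Some group has guard states of weight $\rho(3+\eta/2)$. The map $C\mapsto C+J(H-C)$ is nonincreasing for $J\geq1$, so
$$C_3\ge3\rho+2W(W-3)\cdot\rho\eta/2=\rho W.$$
No state is heavier than $\rho W$, so later layers do not change the level. Equality holds when $k=1$ and $t_1=t^*$.

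For part 3, we record two facts that hold whether or not the inputs are clear.

- Every state in a gadget has weight at most $\alpha+6$. So a level of at least $\alpha+6$ passes through unchanged. Every exit level is at least $\alpha+6$, because of the last layer.
- An entry level in $[\alpha,B_{b+1}]$ gives an exit level of at most $B_{b+1}$. Each layer but the last has at most three states, so it maps $C\ge\alpha$ to at most $\max\{C,\alpha+18\}$, and $\alpha+18\le B_{b+1}$. The last layer receives $C\ge\alpha+5$ and maps it to at most $\max\{C,\alpha'\}$.

It follows that a block entered at a level in $[B_b,B_{b+1}]$ is left at exactly $B_{b+1}$, while a higher level is unchanged. This gives the formula for $C_m$ and the bound on prize slabs.

At most one block has $B_b<C_3<B_{b+1}$, and at most $k$ blocks have an unclear input. Every other block is flooded or is entered at exactly $B_b$ with clear inputs. In the latter case the trace above shows that the level follows the program, passing unchanged through skipped gadgets. It reaches the prize layer at $A_b$ on acceptance and at $B_{b+1}$ on rejection. So the block is sound. If all $t_i$ are codes, then $C_3=3=B_1$ and all inputs are clear. ∎

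### A.5 Proof of Theorem 2

We reduce from satisfiability. Apply Appendix A.4 with $k=1$. Let $g=\varepsilon$ on $L_1\cup L_2\cup L_3$, let $g=1$ on prize layers, and let $g=0$ elsewhere. Put $\kappa=\varepsilon$.

By Lemma 4(2), Proposition 1 applies and $G(p)=\varepsilon$. So $S_1$ earns at most $2\varepsilon$ when she commits second.

**Case 1: $\psi$ is satisfiable.** Let $S_1$ choose the code of a satisfying assignment. Every block is sound and accepts. By (1), each bulk state sends at least a $1-4\varepsilon$ fraction of its mass to prize layers. Hence $\widehat G\ge(1-\varepsilon)(1-4\varepsilon)$, and $S_1$ earns at least $1-6\varepsilon$ when she commits first.

**Case 2: $\psi$ is unsatisfiable.** We claim that $G(w)\le\varepsilon|w|$ for all weights that $S_1$ can induce. This is immediate if every prize slab is empty, which includes the case where $w$ vanishes on $\Theta_0$.

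Otherwise we may rescale so that $w=w_t$, with $t<t^*$ and $C_3<B_{M+1}$. By Lemma 4(3), at most two prize slabs are nonempty. So prize layers receive mass at most $2K|\Theta|\le4KN$. Also $C_m=B_{M+1}$, so the bulk sends mass $N(W-B_{M+1})=4EKN$ to sinks, where $g=0$. Therefore
$$G(w)\le4KN+\varepsilon\big(|w|-4EKN\big)=\varepsilon|w|.$$
Summing over signals gives $\widehat G=\varepsilon=G(p)$. By Proposition 1, the order does not matter. ∎

### A.6 Proof of Theorem 3

Consider a sentence $\exists X_1\forall X_2\cdots\varphi(X_1,\dots,X_k)$, where $\varphi$ is a Boolean formula and the $X_i$ are tuples of variables of equal length. Deciding its truth is $\Sigma_k^p$-complete for fixed $k$, and PSPACE-complete for unbounded $k$ [13].

Represent an assignment to $X_i$ by writing it twice, and call such strings *valid*. Apply Appendix A.4 to
$$\psi=(\text{all odd-indexed strings are valid})\wedge\big((\text{some even-indexed string is invalid})\vee\varphi\big),$$
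where $\varphi$ reads the first halves of the strings. Let $g=1$ on prize layers and on the guard states of even-indexed groups, and let $g=0$ elsewhere. Among $S_1,\dots,S_k$, the *odd team* has utility $g$ and the *even team* has utility $1-g$. Fix a $\delta$-equilibrium, and with it the last sender's strategy.

**Moves.** Consider a history $\omega$ of the first $k$ signals that has positive probability on $\Theta_0$. It induces weights proportional to $w_t$, where
$$t_i=t^*\,\frac{\Gamma_i(\omega_i\mid\theta\in\Theta_i,\ \omega_{<i})}{\Gamma_i(\omega_i\mid\theta\notin\Theta_i,\ \omega_{<i})}.$$
Thus $t_i$ is determined once $S_i$ has signalled.

If $t_i\le t^*$, the numbers $y_{i,b}$ span an interval shorter than $h$, so the clear ones lie in at most two adjacent cells. Distinct valid strings differ in at least two digits. By (D3), at most one valid string occurs among the clear $y_{i,b}$. Call the assignment it represents the *move* of $S_i$. If there is none, or if $t_i>t^*$, let her move be all zeros.

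**A strategy for the winning team.** The odd team wins the quantifier game if the sentence is true, and the even team wins otherwise. Let each member of the winning team answer the earlier moves by a fixed winning strategy, and choose the code of her doubled answer.

In every sound block, the winners' strings are valid, and each loser's string is invalid or represents her move. So $\psi$ is true in all sound blocks if the odd team wins, and false in all of them if the even team wins. By Lemmas 1 and 4(1), optimal outcomes never use the guard actions of the winners' groups. Given $\omega$ and a bulk state, an optimal outcome selects a layer with probability equal to the fraction of $[0,W]$ covered by its slab.

- *The odd team wins.* Then $C_2=3$, and all mass in the guard slab $[3,C_3]$ has $g=1$. By Lemma 4, all but $k+1$ of the intervals $[A_b,B_{b+1}]$ lie in the guard slab or in a prize slab. By (1), the bulk has $g=1$ with probability at least $1-5\varepsilon$. By Lemma 3, $\mathbb E[g]\ge1-6\varepsilon-c\delta$.
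- *The even team wins.* Then $g=1$ only in prize slabs, whose total length is at most $(k+1)K\le\varepsilon W$. Allowing for the non-bulk states, $\mathbb E[g]\le2\varepsilon+c\delta$.

These guarantees hold against all commitments of the losing team. In the $\delta$-equilibrium, each winner does at most $\delta$ worse than she would by making the prescribed commitment. Backward induction over the $k$ commitments therefore gives $\mathbb E[g]\ge1-6\varepsilon-(c+k)\delta$ if the sentence is true, and $\mathbb E[g]\le2\varepsilon+(c+k)\delta$ if it is false.

**Strict rankings.** Take $\delta_0>0$ of polynomial bit length with $3(c+k)\delta_0\le\varepsilon$. Change each utility value by at most $\delta_0$, within $[0,1]$, so that each sender's values are distinct. A $\delta$-equilibrium of the new game is a $(\delta+2\delta_0)$-equilibrium of the old game with the same tie-breaking rule. Letting $\delta\to0$, $S_1$ earns at least $1-7\varepsilon$ if the sentence is true, and at most $3\varepsilon$ otherwise. ∎

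### A.7 Proof of Proposition 2

Call a pair $(a,\theta)$ *$j$-safe* if $u_i(a)\ge u_i(\theta)$ for all $i>j$.

Suppose that $S_1,\dots,S_j$ have committed. Suppose also that every history of their signals has a unique most likely state $a$, with $(a,\theta)$ $j$-safe for all $\theta$ in its support. We claim that the receiver then takes $a$ with probability $1-O(\delta)$ in any $\delta$-equilibrium continuation.

This is immediate if $S_j$ is the last sender. Otherwise, by backward induction, $S_{j+1}$ obtains $a$ with probability $1-O(\delta)$ by staying silent. Any other action the receiver could take lies in the support and is strictly worse for $S_{j+1}$. So her $\delta$-optimal commitment also leads to $a$ with probability $1-O(\delta)$.

Consequently, after any earlier commitments, $S_j$ can implement up to $O(\delta)$ any outcomes $z^\omega\in P(w^\omega)$ supported on $j$-safe pairs. She moves a fraction $\delta$ of each off-diagonal entry to the diagonal and recommends actions accordingly. Taking $j=1$ shows that $S_1$ earns at least the value of the linear program.

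Conversely, let the outcomes of a sequence of $\delta$-equilibria converge to $z$ as $\delta\to0$. Suppose that $z$ is infeasible for the program. Let $j\ge2$ be the largest index such that $z$ puts mass on a pair with $u_j(\theta)>u_j(a)$.

Let $S_j$ take the equilibrium outcome after each history of earlier signals, move to the diagonal every entry that is not $(j-1)$-safe, and implement the result. The mass on pairs that are not $j$-safe tends to zero. The other moved entries raise her payoff by an amount bounded away from zero. For small $\delta$, this contradicts her $\delta$-optimality. ∎
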